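\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\logit}{logit}

\title{Series-parallel systems with a random number of components: attainable lifetime distributions and their cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many lifetime distributions are motivated by a random number of independent and identically distributed (iid) components connected either in series or in parallel. We allow the two connections to be nested, with each component used once, and study which distributions arise and how many components they need. We prove that every coherent system with iid components has exactly the same lifetime distribution as a finite mixture of series-parallel systems, with weights that do not depend on the component law. For the $k$-out-of-$n$ system, an inequality of Moore and Shannon shows that at least $k(n-k+1)$ components are needed. Our main result is that, over countable mixtures, the least expected number of components is asymptotic to this bound as $k$ and $n-k$ tend to infinity. The most expensive coherent system of order $n$ therefore costs $(1/4+o(1))n^2$ components on average. We also characterize the reliability functions attainable with a bounded, an exponentially tailed or a finite number $N$ of components. Finally, let $\gamma=\log 2/\log(\sqrt5-1)\approx3.27$ and $r>1/\gamma$. For a reliability function that has a positive continuous derivative on $(0,1)$ and is smooth and not flat at the endpoints, $E(N^r)$ can be made finite if and only if the derivative lies locally in the Besov space $B^{\gamma r}_{1,1}$.
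\end{abstract}

\section{Introduction}

A lifetime model is more convincing when a failure mechanism produces it. The mechanisms most often proposed are series and parallel systems whose number of components varies from unit to unit. Real units may combine the two. A rope, for example, is a chain of segments, each segment is a bundle of fibers, and each fiber is again a chain. It is natural to ask which lifetime distributions such mechanisms can produce from a given component law, and how many components they require.

Marshall and Olkin (1997) joined geometric minima and geometric maxima in one family. Morais and Barreto-Souza (2011) studied minima of a power series number of Weibull variables. Morais and Ferrari (2014) continued the power series parameter to negative values and obtained the extended Weibull power series (EWPS) class. They gave necessary conditions and sufficient conditions for the added laws to describe parallel systems. Valero and Ginebra (2024, 2026) studied when extensions by random extremes are stable under repetition.

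For general coherent systems with independent and identically distributed (iid) components, two representations are standard. Samaniego (1985) wrote the lifetime law as a mixture of the laws of $k$-out-of-$n$ systems, which are not series-parallel when $1<k<n$. Navarro et al. (2007) wrote it as a combination of the laws of series systems, or of parallel systems. These coefficients may be negative, so they do not describe a mechanism.

Series-parallel systems are known in computer science as monotone read-once formulas. Moore and Shannon (1956) and Valiant (1984) approximated threshold functions by composing a small network with itself, and Boppana (1989) proved that Valiant's construction is optimal. Papadimitriou et al. (2016) considered convex combinations of the reliability polynomials of these formulas and used their iterates to approximate thresholds and staircases. Exact representations have been studied for the Bernoulli factory, in which any algorithm may be applied to the component states. There, existence is related to continuity (Keane and O'Brien, 1994), exponential tails to analyticity (Nacu and Peres, 2005), and polynomial tails to H\"older smoothness (Holtz et al., 2011). These results suggested the form of Theorems \ref{tchar} and \ref{tbesov} below, but the algorithms behind them are not series-parallel systems.

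In this paper we give an exact theory for series-parallel systems with iid components. We first characterize the attainable reliability functions. It follows that every coherent system is a genuine mixture of series-parallel systems. We then prove that the $k$-out-of-$n$ system can be reproduced exactly with $(1+o(1))k(n-k+1)$ components on average as $k,n-k\to\infty$, which matches the Moore--Shannon lower bound. Lastly, under positivity and endpoint conditions, we determine which moments of order $r>1/\gamma\approx0.31$ of the number of components can be finite. We know of no earlier exact representation of general order statistics by series-parallel systems, of any size.

Section 2 recalls the facts that we need. Section 3 defines and characterizes the class of distributions. Section 4 contains the main result, and Section 5 treats moments. Section 6 gives applications, and Section 7 lists open questions. The longer proofs are in the Appendix.

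\section{Brief review of systems and reliability functions}

Throughout, $p$ is the probability that a component works and $q=1-p$. If the components are iid with survival function $S$, a system with reliability function $h$ has survival function $h(S(y))$. Two systems with the same $h$ thus have the same lifetime law for every component law.

A \emph{series-parallel system} $T$ is a single component, or the series or parallel connection of two series-parallel systems $T_1$ and $T_2$ that have no component in common. We write $|T|$ for its number of components. In the three cases its reliability polynomial $h_T$ equals
$$p,\qquad h_{T_1}h_{T_2},\qquad h_{T_1}+h_{T_2}-h_{T_1}h_{T_2}.$$
By induction, $h_T'>0$ on $(0,1)$. Exchanging the two kinds of connection gives the dual system, with reliability $1-h_T(1-p)$.

Let $l$ and $w$ be positive integers and $n=l+w-1$. The $l$-out-of-$n$ system works when at least $l$ components work, and fails when at least $w$ have failed. Its reliability is the beta distribution function
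$$B_{l,w}(p)=\frac{n!}{(l-1)!\,(w-1)!}\int_0^pt^{l-1}(1-t)^{w-1}\,dt.$$
The reliability of any coherent system with $n$ components is a convex combination of the $B_{l,w}$ with $l+w=n+1$ (Samaniego, 1985).

Let $C(\theta)=\sum_{n\ge1}a_n\theta^n$ with $a_n\geq0$ and $a_1>0$. An EWPS law has survival function $h(S(y))$, where $S$ is the Weibull survival function with scale $\lambda$ and shape $\alpha$, and
\begin{equation}\label{ewps}
h(p)=C(\theta p)/C(\theta).
\end{equation}
Here $\theta$ ranges over the largest open interval around zero on which the series converges and $C'>0$, and $h(p)=p$ when $\theta=0$. In the geometric case $h(p)=(1-\theta)p/(1-\theta p)$, and all $\theta<1$ are allowed (Marshall and Olkin, 1997; Morais and Ferrari, 2014, Section 7). With $\theta=1-e^{-t}$ and $\logit p=\log(p/q)$, this reads
\begin{equation}\label{shift}
\logit h(p)=\logit p-t,\qquad t\in\mathbb{R}.
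\end{equation}
The system is in series for $t>0$ and in parallel for $t<0$, and its size is geometric with mean $e^{|t|}$. Our constructions rely on having both signs of $t$.

Finally, put
$$p_*=\frac{3-\sqrt5}{2},\qquad \gamma=\frac{\log2}{\log(\sqrt5-1)},\qquad \beta=4^{1/\gamma}=(\sqrt5-1)^2 .$$
Valiant's four-component system has reliability $A(p)=(2p-p^2)^2$. Its fixed points in $[0,1]$ are $0$, $p_*$ and $1$, with $A'(0)=A'(1)=0$ and $A'(p_*)=\beta$. Boppana (1989) proved that every series-parallel system satisfies
\begin{equation}\label{bop}
h_T'(p)\le |T|^{1/\gamma}\,\frac{\mathcal H(h_T(p))}{\mathcal H(p)},\qquad 0<p<1,
\end{equation}
where $\mathcal H(p)=-p\log p-q\log q$. His proof is computer assisted. We use (\ref{bop}) only for the necessary condition in Section 5.

\section{The RSP class of distributions}

\begin{definition}
A random series-parallel (RSP) system is a random element $T$ of the countable set of series-parallel systems, independent of the component lifetimes. Its number of components is $N=|T|$, and its reliability function is $h=E(h_T)$.
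\end{definition}

A random series system has a convex reliability function, and a random parallel system has a concave one. Nesting removes restrictions of this kind.

\begin{theorem}\label{tchar}
Let $h:[0,1]\to[0,1]$ satisfy $h(0)=0$ and $h(1)=1$. Then $h$ is the reliability function of
\begin{description}
\item[(i)] an RSP system with bounded $N$ if and only if $h$ is a polynomial and $h'>0$ on $(0,1)$;
\item[(ii)] an RSP system with $E(\rho^N)<\infty$ for some $\rho>1$ if and only if $h$ extends analytically to a neighborhood of $[0,1]$ and $h'>0$ on $(0,1)$;
\item[(iii)] some RSP system if and only if $h(p)=\int_0^pf$, where $f:(0,1)\to(0,\infty]$ is lower semicontinuous and $f\ge c(pq)^k$ for some $c>0$ and $k\in\mathbb N$.
\end{description}
\end{theorem}
\begin{proof} See Appendix.\end{proof}

Part (i) describes the convex hull considered by Papadimitriou et al. (2016). It applies to every convex combination of the $B_{l,w}$, which gives the following result.

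\begin{corollary}
Every coherent system with iid components has the same reliability function as a finite mixture of series-parallel systems.
\end{corollary}

The next definition describes the endpoint behavior used in the proofs and in Section 5.

\begin{definition}\label{dord}
A function $f$ on $[0,1]$ with $f(0)=0$ has orders $(l,w)$, for positive integers $l$ and $w$, if $f'=p^{l-1}q^{w-1}u$, where $u$ is continuous and positive on $[0,1]$ and infinitely differentiable on $[0,\varepsilon]\cup[1-\varepsilon,1]$ for some $\varepsilon>0$.
\end{definition}

\section{Number of components needed for a coherent system}

For $r>0$ define
$$\kappa_r(h)=\inf\Big\{\sum_Tm_T|T|^r:\ h=\sum_Tm_Th_T,\ m_T\ge0\Big\}.$$
This functional is positively homogeneous and countably subadditive. If $h(1)=1$, it is the infimum of $E(N^r)$ over the RSP systems with reliability $h$. Our main result is the following.

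\begin{theorem}\label{tmain}
Every RSP system with reliability $B_{l,w}$ has $N\ge lw$ almost surely. There is an absolute constant $C_0$ such that $\kappa_1(B_{l,w})\le C_0\,lw$ for all $l$ and $w$. Moreover,
$$\frac{\kappa_1(B_{l,w})}{lw}\longrightarrow1\qquad\mbox{as }\min(l,w)\to\infty .$$
\end{theorem}
\begin{proof} See Appendix.\end{proof}

No condition is placed on the ratio $l/w$. The lower bound is the length--width inequality of Moore and Shannon (1956), which holds for all two-terminal networks. Hence mixtures of arbitrary two-terminal networks are asymptotically no cheaper than series-parallel ones for this task.

\begin{corollary}
The maximum of $\kappa_1(h)$ over the reliability functions of coherent systems with $n$ components is $(1/4+o(1))n^2$.
\end{corollary}
\begin{proof}
By subadditivity, the maximum is attained at some $B_{l,w}$ with $l+w=n+1$. Given $\varepsilon>0$, there is an $l_0$ such that $\kappa_1(B_{l,w})\le(1+\varepsilon)(n+1)^2/4$ when $\min(l,w)\ge l_0$. Otherwise $\kappa_1(B_{l,w})\le C_0l_0n$. For the lower bound take $l=\lceil n/2\rceil$.
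\end{proof}

In the first nontrivial cases the bound is attained by an explicit system.

\begin{proposition}\label{pcycle}
Draw a uniform random permutation of $w$ objects. For each cycle, of length $j$ say, connect in series two parallel blocks of $j$ components. Connect the resulting subsystems in parallel. This RSP system has $2w$ components and reliability $B_{2,w}$.
\end{proposition}
\begin{proof}
A cycle of length $j$ gives a subsystem that fails with probability $2q^j-q^{2j}$. By the cycle index formula, the failure probability of the system is the coefficient of $z^w$ in
$$\exp\Big\{\sum_{j\ge1}(2q^j-q^{2j})\frac{z^j}{j}\Big\}=\frac{1-q^2z}{(1-qz)^2}.$$
This coefficient is $(w+1)q^w-wq^{w+1}=1-B_{2,w}(p)$.
\end{proof}

For general $l$ and $w$ we turn the problem into a deconvolution. The \emph{logit density} of $h$ is $g(x)=\frac{d}{dx}h\{e^x/(1+e^x)\}$, and we write $\kappa_r[g]=\kappa_r(h)$.

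\begin{lemma}\label{lshift}
Let $\mu$ be the logit density of an RSP system with exactly $n$ components, and let $\nu\ge0$ be integrable on $\mathbb R$. Then
$$\kappa_r[\mu*\nu]\le C_r\,n^r\int e^{r|t|}\nu(t)\,dt,$$
where $C_r$ depends only on $r$, and $C_1=1$.
\end{lemma}
\begin{proof}
We may assume that $\int\nu=1$. Draw $t$ from $\nu$ and replace each component by an independent copy of the geometric system (\ref{shift}). Given $t$, the logit density is $\mu(\cdot-t)$ and the size is a sum of $n$ geometric variables with mean $e^{|t|}$. Apply Minkowski's inequality if $r\ge1$ and Jensen's inequality if $r<1$.
\end{proof}

The kernels $\mu$ come from iterating a mixture of Valiant's system and its dual. Papadimitriou et al. (2016) used such four-component mixtures to move the threshold. We need finer estimates for them.

\begin{lemma}\label{lamp}
Let $v_0\in[p_*,1-p_*]$ and $\xi=1/v_0-1/(1-v_0)$, so that $|\xi|\le1$. Put
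$$G(v)=\frac{1+\xi}2(2v-v^2)^2+\frac{1-\xi}2(2v^2-v^4),\qquad
\Phi(v)=v_0\log\frac{v_0}v+(1-v_0)\log\frac{1-v_0}{1-v}.$$
Let $x=\logit v$, $x_0=\logit v_0$ and $\Gamma(x)=\logit G(v)$. Then $G(v_0)=v_0$, and:
\begin{description}
\item[(i)] $\Gamma'\ge16/11$;
\item[(ii)] $\frac{d}{dx}\Phi(G(v))=2F(v)(v-v_0)$, where $F\ge1$ everywhere and $F(v)\ge(1-v/7)^{-1}$ for $v\le v_0$; in particular, $\Phi\circ G\ge2\Phi$;
\item[(iii)] if $v_0=p_*$, so that $G=A$, the inverse iterates satisfy $|\Gamma^{-j}(x)-x_0|\le C\beta^{-j}|x-x_0|$ for an absolute constant $C$.
\end{description}
\end{lemma}
\begin{proof} See Appendix.\end{proof}

Part (i) shows that an iterated system with about $l^2$ components has a logit density of width $O(l^{-0.54})$, while the target has width of order $l^{-1/2}$. Part (ii) controls its tails. Random shifts of one such system then reproduce all but a very small part of $B_{l,w}$. The next lemma represents the remainder exactly.

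\begin{lemma}\label{lreg}
For each $r>0$ there are an integer $K$ and a constant $C$ with the following property. Call $g$ $\Lambda$-regular, where $\Lambda\ge1$, if $g$ is positive and $K$ times continuously differentiable on $\mathbb R$, and $|g^{(k)}|\le\Lambda^kg$ for $1\le k\le K$. Every such $g$ satisfies
$$\kappa_r[g]\le C\Lambda^{\gamma r}\int e^{r|x|}g(x)\,dx .$$
\end{lemma}
\begin{proof} See Appendix.\end{proof}

\section{Moments of the number of components}

Let $s>0$, let $k>s$ be an integer, and let $\Delta_t^k$ denote the $k$th forward difference with step $t$. A locally integrable function $f$ on $(0,1)$ belongs to $\mathcal B^s$ if
$$\int_0^{(b-a)/k}t^{-s-1}\int_a^{b-kt}|\Delta_t^kf(p)|\,dp\,dt<\infty\qquad\mbox{for all }0<a<b<1 .$$
This is the local Besov space $B^s_{1,1}$. It does not depend on $k$, and it is preserved by smooth changes of variable and by multiplication by smooth functions (Triebel, 1992).

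\begin{theorem}\label{tbesov}
\begin{description}
\item[(i)] Let $r>0$. If $h$ is the reliability function of an RSP system with $E(N^r)<\infty$, then $h'\in\mathcal B^{\gamma r}$.
\item[(ii)] Let $r>1/\gamma$. Suppose that $h(1)=1$, that $h$ has orders $(l,w)$ for some $l$ and $w$, and that $h'\in\mathcal B^{\gamma r}$. Then $h$ is the reliability function of an RSP system with $E(N^r)<\infty$.
\end{description}
\end{theorem}
\begin{proof} See Appendix.\end{proof}

For the functions of Definition \ref{dord}, a finite expected number of components thus corresponds to exactly $\gamma\approx3.27$ derivatives of $h'$ in this sense. Part (i) rests on the following integrated form of (\ref{bop}) for higher derivatives. Related bounds on the Fourier spectrum of read-once formulas are given by Impagliazzo and Kabanets (2017).

\begin{proposition}\label{pbern}
For $0<a<b<1$ and $k\ge1$ there is a constant $C$ such that every series-parallel system satisfies
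$$\int_a^b|h_T^{(k+1)}(p)|\,dp\le C|T|^{k/\gamma}.$$
\end{proposition}
\begin{proof} See Appendix.\end{proof}

\section{Application to some lifetime models}

The function (\ref{ewps}) is analytic near $[0,1]$ and has a positive derivative. By Theorem \ref{tchar}(ii), every EWPS law is the lifetime law of an RSP system with the same Weibull$(\lambda,\alpha)$ components and an exponentially tailed $N$. With these components, both kinds of connection may be needed. For $C(\theta)=\theta+\theta^2+\theta^3$ and $\theta=-1$ we get
$$h(p)=p-p^2+p^3=\tfrac13(1-q^3)+\tfrac23p^3,$$
which is neither convex nor concave.

More generally, let $Y$ have a continuous positive density $f$ on $(0,\infty)$. Suppose that, for some $k$, $f(y)\ge y^k$ for small $y$ and $f(y)\ge\exp(-ky^\alpha)$ for large $y$. Define $h$ by $h(S(y))=P(Y>y)$. Then $h'(S(y))=f(y)/|S'(y)|$ satisfies the condition of Theorem \ref{tchar}(iii). Hence $Y$ is distributed as the lifetime of an RSP system of Weibull$(\lambda,\alpha)$ components for every $\lambda$, and the same holds for every larger shape. Without assumptions on the structure, system lifetimes identify neither Weibull parameter.

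Theorem \ref{tbesov} shows when such a mechanism must be large. A polynomial spline of degree $d\ge1$ with simple knots, at least one of them genuine, lies in $\mathcal B^s$ exactly when $s<d+1$. If $h'$ is a positive spline of this kind on $[0,1]$, then $E(N^r)$ can be finite exactly when $r<(d+1)/\gamma$. A quadratic spline therefore forces an infinite mean. A cubic spline allows a finite mean but not a finite variance.

Lastly, we give two small medians. By Proposition \ref{pcycle},
$$B_{2,2}(p)=\tfrac12(1-q^2)^2+\tfrac12\{1-(1-p^2)^2\}.$$
For the median of five, direct expansion gives $B_{3,3}(p)=\frac12\{H(p)+1-H(q)\}$, where
$$H(p)=\frac{1-q^3}{12}\Big[(1-q^3)^2+5\{1-(1-p^2)^3\}+6\big\{1-(1-p^2)(1-(1-q^2)^2)\big\}\Big].$$
This is a mixture of six systems with nine components each, so $\kappa_1(B_{3,3})=9$.

\section{Concluding remarks}

We characterized the lifetime distributions that random series-parallel systems produce from iid components. They include those of all coherent systems. For $k$-out-of-$n$ systems, the Moore--Shannon bound gives the asymptotically exact expected cost as $k,n-k\to\infty$. Under the conditions of Theorem \ref{tbesov}, the attainable moments of the number of components are determined by Besov smoothness.

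Some questions remain open. We have $\kappa_1(B_{l,w})=lw$ when $\min(l,w)\le2$ and when $l=w=3$. We conjecture that equality always holds, but we have proved it only asymptotically. The systems built for Theorem \ref{tmain} have unbounded $N$, and our proof of Theorem \ref{tchar}(i) gives no useful bound on the size of a finite mixture. Theorem \ref{tbesov}(ii) does not cover $r\le1/\gamma$ or singular behavior at the endpoints.

\section*{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

Here $c$ and $C$ denote positive constants that may change from line to line. We write $A_j$ and $G_j$ for the $j$th iterates of $A$ and $G$. They are reliability functions of RSP systems with exactly $4^j$ components.

\subsection*{Proof of Theorem \ref{tchar}}

Each $h_T'$ is a polynomial that is positive on $(0,1)$. This gives necessity in (i), and in (iii) with $f=E(h_T')$. Summing over the states of the components gives $|h_T(z)|\le(|z|+|1-z|)^{|T|}$ for complex $z$, which yields necessity in (ii).

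For sufficiency, let $\K$ be the cone of finite sums $\sum m_Th_T$ with $m_T\ge0$. Let $\K_e$ be the cone of countable sums of this form with $\sum m_T\rho^{|T|}<\infty$ for some $\rho>1$.

\medskip\noindent\emph{Step 1. Let $\Omega\subset\mathbb C$ be a bounded open set containing $[0,1]$. There is a constant $C$ such that $Cp+P-P(0)\in\K$ for every real polynomial $P$ with $\sup_\Omega|P|\le1$. The same holds with $\K_e$ if $P$ is a uniform limit on $\Omega$ of real polynomials.}

For $\rho>1$ and a complex polynomial $P$, let $\|P\|_\rho$ be the infimum of $|c_0|+\sum|c_T|\rho^{|T|}$ over finite representations $P=c_0+\sum c_Th_T$. This norm dominates the supremum norm on $[0,1]$. It is submultiplicative, because products correspond to series connections. The completion is a commutative unital Banach algebra.

If $z$ lies in the spectrum of the element $p$, then $|P(z)|\le\|P\|_\rho$ for all $P$. Since $\|p\|_\rho\le\rho$ and $\|(1-p^k)^j\|_\rho\le1+\rho^{kj}$ for all $j$, we get
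$$|z|\le\rho,\qquad|1-z^k|\le\rho^k\quad(k\ge1).$$
These conditions define compact sets that decrease as $\rho\downarrow1$. A nonzero point of their intersection has $|z|\le1$ and ${\rm Re}\,z^k>0$ for all $k$, so it lies in $(0,1]$. Hence the spectrum is contained in $\Omega$ for some $\rho>1$. Cauchy's formula in the algebra then gives $\|P\|_\rho\le C\sup_\Omega|P|$.

A real polynomial with $\sup_\Omega|P|\le1$ can thus be written as $P(0)+\sum c_Th_T$, with real $c_T$ and $\sum|c_T|\rho^{|T|}\le C$. To remove the negative terms, let $T$ connect $T_1$ and $T_2$, and let $T'$ connect them in the other way. Then $h_T+h_{T'}=h_{T_1}+h_{T_2}$. By induction, $|T|p-h_T$ is a sum of $|T|-1$ reliability polynomials of series-parallel systems with at most $|T|$ components. Add $|c_T||T|p$ to each negative term. This shows that $Cp+P-P(0)=\sum m_Th_T$, with $m_T\ge0$ and with $\sum m_T\rho^{|T|/2}$ bounded independently of $P$. For a uniform limit, write $P=\sum P_i$ with $\sum\sup_\Omega|P_i|\le2$ and add the representations.

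\medskip\noindent\emph{Step 2. If $f$ is a real polynomial and $f'>0$ on the closed interval $[0,1]$, then $f-f(0)\in\K$.}

Choose $\varepsilon,\eta\in(0,1)$ such that $f_1=f-\varepsilon p$ has a positive derivative on $[-\eta,1+\eta]$. For $t$ in this interval, $\ell_t(p)=p_*+(p-t)/6$ maps $[0,1]$ into $(0,1)$. Independently replace each component of the system $A_j$ by a perfect one with probability $\ell_t(0)$ and by a failed one with probability $1-\ell_t(1)$. This shows that $A_j\circ\ell_t$ is a convex combination of $0$, $1$ and the $h_T$ with $|T|\le4^j$. Hence $F_j-F_j(0)\in\K$, where
$$F_j(p)=\int_{-\eta}^{1+\eta}f_1'(t)A_j(\ell_t(p))\,dt=\int_{p-1-\eta}^{p+\eta}f_1'(p-u)A_j(p_*+u/6)\,du .$$
The identity holds for complex $p$. The complex basins of attraction of $0$ and $1$ under $A$ are open, and they contain $[0,p_*)$ and $(p_*,1]$, respectively.

Let $p$ lie in a thin open rectangle $\Omega$ around $[0,1]$. In the last integral, go vertically to the real axis, then along it, then vertically to the upper limit. On the vertical pieces, $p_*+u/6$ stays in fixed compact subsets of the two basins. Therefore, uniformly on $\Omega$,
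$$F_j(p)\to\int_0^{p+\eta}f_1'(p-u)\,du=f_1(p)-f_1(-\eta).$$
Put $P=f_1-f_1(-\eta)-F_j$. Then $f-f(0)=\{F_j-F_j(0)\}+\{\varepsilon p+P-P(0)\}$. By Step 1, the second term is in $\K$ for large $j$.

\medskip\noindent\emph{Step 3. Absorbing errors that vanish at the endpoints.}

Let $U$ and $V$ be reliability polynomials of series-parallel systems. If $0\le f\le1$ and $f-f(0)\in\K$, then $f$ is a convex combination of $0$, $1$ and some $h_T$. Consequently
\begin{equation}\label{sand}
V+(1-V)Uf\in\K ,
\end{equation}
and likewise for $\K_e$. Fix $l$ and $w$. For $0\le i\le w$ put
$$V_i=1-(1-p^l)^i(1-p^{l+1})^{w-i},\qquad b_i=\binom wi(-p)^i .$$
Since $q=(1-p^{l+1})-p(1-p^l)$, we have $q^w=\sum b_i(1-V_i)$. Let
$$R=\sum_i\{V_i+(1-V_i)p^l(1+p)/3\}.$$
Then $R(0)=0$, the derivative $R'$ is divisible by $p^{l-1}q^{w-1}$, and
\begin{equation}\label{res}
R+p^lq^wP=\sum_i\big[V_i+(1-V_i)p^l\{(1+p)/3+b_iP\}\big].
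\end{equation}
By Step 2 and (\ref{sand}), the function (\ref{res}) is in $\K$ if $P$ is a real polynomial with small $C^1[0,1]$ norm. By Step 1, it is in $\K_e$ if $P$ is a uniform limit on $\Omega$ of real polynomials and $\sup_\Omega|P|$ is small.

\medskip\noindent\emph{Step 4. If $f$ has orders $(l,w)$, then either order can be raised by one by subtracting an element of $\K$.}

With $u$ as in Definition \ref{dord}, put $f_2=u(0)(1-q^M)^l/(lM^l)\in\K$. Then $(f'-f_2')/p^{l-1}$ vanishes at $0$, and
$$f'-f_2'\ge p^{l-1}q^{w-1}\{u(p)-u(0)q^{M-w}\}.$$
We have $u(p)\ge u(0)e^{-Cp}$ on $[0,1]$. For $M>w+C$, the term in braces is therefore at least $cp$. Thus $f-f_2$ has orders $(l+1,w)$. The other endpoint follows by duality.

\medskip\noindent\emph{Step 5. Conclusion.}

(i) The polynomial $h$ has some orders $(l,w)$, and so does $h-\varepsilon R$ for small $\varepsilon>0$. By Step 4, $h=\varepsilon R+f_2+f$, where $f_2\in\K$ and $f$ is a polynomial with orders $(l+2,w+2)$. By Step 3, it suffices to find $f_3\in\K$ such that $(f_3-f)/(p^lq^w)$ is a polynomial with arbitrarily small $C^1$ norm. For this purpose we may rescale $f$ so that $f(1)=1$.

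Take $U=(1-q^M)^l$, $V=1-(1-p^M)^w$ and $f_3=V+(1-V)U\{(1-t)f+tp\}$, with $0<t<1$. By Step 2 and (\ref{sand}), $f_3\in\K$. Also
$$f_3-f=V(1-f)-(1-V)(1-U)f+t(1-V)U(p-f).$$
For large $M$, each term is divisible by $p^lq^w$. The first quotient is $(V/p^l)q^2$ times a fixed polynomial. The second is $(1+p+\dots+p^{M-1})^w(1-U)p^2$ times a fixed polynomial. Their $C^1$ norms are bounded, respectively, by
$$C\sup p^{M-l-1}(q+Mq^2)\qquad\mbox{and}\qquad C\sup q^{M-w-1}(p+Mp^2),$$
and both bounds are $O(1/M)$. Take $M$ large and then $t$ small.

(ii) If $h$ has orders $(l,w)$, then $h=B_{l,w}+p^lq^wP$, with $P$ analytic near $[0,1]$. There are real polynomials $P_n$ that converge uniformly to $P$ inside an ellipse $\Omega\supset[0,1]$. Fix a small $\varepsilon>0$. For large $n$, the function $\varepsilon R+p^lq^w(P-P_n)$ is in $\K_e$ by Step 3. Subtracting it from $h$ leaves a polynomial with orders $(l,w)$, which is in $\K$ by (i).

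(iii) Extend $f/(pq)^k$ by the value $c$ at $0$ and $1$. The result is lower semicontinuous on $[0,1]$, so it is the increasing limit of continuous functions $\varphi_n\ge c$, $n\ge1$. Choose polynomials $P_n$ within $c2^{-n-3}$ of $\varphi_n-c2^{-n}$, and put $P_0=0$. Then $P_n-P_{n-1}>0$ and $f=\sum_n(pq)^k(P_n-P_{n-1})$. Integrate and apply (i) to each term. The weights add up to $h(1)=1$. \qed

\subsection*{Proof of Lemma \ref{lamp}}

Write $\bar v=1-v$ and $D=3+\xi(1-2v)\in[2,4]$. Put
$$d_1=2+\xi(1-v_0-v)=\frac{\bar v}{v_0}+\frac{v}{1-v_0},\qquad d_2=2-\frac2D .$$
Then $1\le d_2\le3/2<d_1<3$. Direct calculation gives
$$G(v)-v_0=(v-v_0)(1+v\bar vd_1),\qquad G'(v)=2v\bar vD,$$
$$G(v)\{1-G(v)\}=(v\bar v)^2\{D+v\bar v(2D-2-\xi^2v\bar v)\}.$$
Hence $\Gamma'=v\bar vG'/\{G(1-G)\}\ge2/(1+v\bar vd_2)\ge16/11$, which is (i).

Since $d\Phi(v)/dx=v-v_0$, the identity in (ii) holds with
$$F=\frac{(1+v\bar vd_1)\Gamma'}{2}\ge\frac{1+v\bar vd_1}{1+v\bar vd_2}\ge1.$$
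Integrating from $x_0$ gives $\Phi\circ G\ge2\Phi$. By concavity, $d_2\le\frac43+\frac29(D-3)$, so
$$d_1-d_2\ge\tfrac23+\xi\big(\tfrac79-v_0-\tfrac59v\big).$$
Let $v\le v_0$. If $\xi\ge0$, then $v_0\le1/2$ and the last bracket is nonnegative. If $\xi<0$, then $v_0>1/2$ and the bracket is at most $\frac5{18}-\frac59v$. In both cases $d_1-d_2\ge\min(\frac23,\frac7{18}+\frac59v)$. As $v\le1-p_*$, this implies $\bar v(d_1-d_2)\ge1/4$. Therefore
$$1-\frac1F\ge\frac{v\bar v(d_1-d_2)}{1+v\bar vd_1}\ge\frac{v}{4+d_1}\ge\frac v7 .$$

For (iii), consider the ratio $\{\Gamma(x_0+z)-x_0\}/z$. It is smooth, it is at least $16/11$, it equals $\beta$ at $z=0$, and it tends to $2>\beta$ as $|z|\to\infty$. So it is at least $\beta\exp(-C|z|\mathbf 1_{\{|z|\le z_0\}})$ for some $z_0$. Along a forward orbit, $|z|$ grows at least geometrically, so the sum of the values $|z|\le z_0$ is bounded. Multiplying the ratios gives $|\Gamma^j(x)-x_0|\ge c\beta^j|x-x_0|$. \qed

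\subsection*{Proof of Lemma \ref{lreg}}

Take $v_0=p_*$ in Lemma \ref{lamp}, and let $X$ be standard logistic. The density of $\Gamma^{-j}(X)$ is the logit density of $A_j$. Let $\mu_j$ be the density of $Z_j=\Gamma^{-j}(X)-\logit p_*$. By Lemmas \ref{lshift} and \ref{lamp}(iii),
\begin{equation}\label{muj}
|Z_j|\le C\beta^{-j}(1+|X|),\qquad \kappa_r[\mu_j*\nu]\le C4^{jr}\int e^{r|t|}\nu(t)\,dt\quad(\nu\ge0).
\end{equation}
Put $\eta=4^{-r-1}$ and choose $K$ with $3\beta^{-K}\le\eta$. By (\ref{muj}), there is a $j_0$ with $\beta^{j_0}\le C\Lambda$ such that
$$\varepsilon_j:=E\big(\Lambda|Z_j|e^{\Lambda|Z_j|}\big)\le\eta\beta^{-(j-j_0)}\qquad(j\ge j_0).$$
In particular $Ee^{\Lambda|Z_j|}\le2$.

Let $D_jf=f-\mu_j*f$. These operators commute with each other and with differentiation. Since $g(x-z)\le g(x)e^{\Lambda|z|}$, we have
$$|f|\le g\ \Rightarrow\ |D_jf|\le3g,\qquad\qquad |f'|\le\Lambda g\ \Rightarrow\ |D_jf|\le\varepsilon_jg .$$
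Let $j>i\ge j_0$, $n=j-i$ and $k=\min(n,K)$. Use the second bound for the $k$ operators with the largest indices, and the first bound for the others. This gives
$$|D_{j-1}\cdots D_ig|\le3^{n-k}\varepsilon_{j-1}\cdots\varepsilon_{j-k}\,g\le\eta^k(3\beta^{-K})^{n-k}g\le\eta^ng .$$
Let $a_j=(1-2\eta)(2\eta)^{j-j_0}$ for $j\ge j_0$, so that $\sum a_j=1$. Define
$$\nu_j=a_jg+\sum_{i=j_0}^{j-1}a_iD_{j-1}\cdots D_ig .$$
The sum is bounded in absolute value by $a_jg\sum_{n\ge1}2^{-n}$. Hence $0\le\nu_j\le2a_jg$. Moreover $\mu_j*\nu_j=a_{j+1}g+\nu_j-\nu_{j+1}$, and summation gives $g=\sum_{j\ge j_0}\mu_j*\nu_j$. By (\ref{muj}),
$$\kappa_r[g]\le C\sum_{j\ge j_0}4^{jr}a_j\int e^{r|x|}g\le C4^{j_0r}\int e^{r|x|}g .$$
Finally, $4^{j_0}=\beta^{\gamma j_0}\le C\Lambda^\gamma$. \qed

\subsection*{Proof of Theorem \ref{tmain}}

Let $l_T$ and $w_T$ be the orders of vanishing of $h_T$ at $0$ and of $1-h_T$ at $1$. A series connection adds the $l_T$ and takes the minimum of the $w_T$, and a parallel connection does the reverse. By induction, $|T|\ge l_Tw_T$. If $T$ has positive weight in a mixture equal to $B_{l,w}$, then $h_T=O(p^l)$ and $1-h_T=O(q^w)$. Hence $|T|\ge lw$.

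The upper bounds are trivial if $\min(l,w)=1$. By duality we assume $2\le l\le w$. No constant below depends on $l$ or $w$, and $K$ is the integer of Lemma \ref{lreg} for $r=1$.

\medskip\noindent\emph{Step 1. Parallel blocks.}

Let $p_0=l/(l+w)\le1/2$. Because $(1-p_*)^2=p_*$, repeated squaring gives an integer $m\ge1$ with $(1-p_0)^m\in[p_*,1-p_*]$. We treat a parallel block of $m$ components as one new component, and use the variables
$$v=1-q^m=1-e^{-y},\qquad x=\logit v .$$
Their values at $p_0$ are $v_0$, $y_0$ and $x_0$. Then $v_0\in[p_*,1-p_*]$ and $y_0=m\log(1+l/w)\in(0.48,0.97)$. It follows that $b=w/m$ satisfies $l/1.4\le b\le l/0.48$.

Let $g(x)=dB_{l,w}(p)/dx$. Then $\kappa_1(B_{l,w})\le m\,\kappa_1[g]$. Put
$$I(x)=l\log\frac{p_0}p+w\log\frac{1-p_0}q,\qquad J(x)=\frac v{mp}.$$
Since $dy/dx=v$ and $dp/dx=qv/m$, we have $g(x)=g(x_0)e^{-I(x)}J(x)/J(x_0)$. With primes denoting derivatives in $x$,
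$$(\log p)'=\frac{1-e^{-y}}y\cdot\frac{y/m}{e^{y/m}-1},\qquad I'=bv-l(\log p)'=(l+w)(p-p_0)J .$$
The function $(\log p)'$ is decreasing. It and each of its derivatives are bounded uniformly in $m$. Thus $I''\ge bv(1-v)$, and for $k\ge1$ we have $|I^{(k)}|\le C_kl$ and $|(\log J)^{(k)}|\le C_k$. Writing $z=|x-x_0|$, we obtain
\begin{equation}\label{Ibd}
|I'|\le Cl\min(z,1),\qquad I\ge c\,lz\min(z,1),\qquad\Big|\log\frac{g(x)}{g(x_0)}+I(x)\Big|\le Cz .
\end{equation}
The same bounds show that $g$ is $Cl$-regular. As $\int g=1$, this also gives $g(x_0)\le Cl$.

Next, $e^x\le q^{-m}$ and $e^{-x}\le1/(mp)$. The moments of the beta law give
$$\int e^{|x|}g\le\prod_{i=w}^{w+l-1}\frac i{i-m}+\frac{l+w-1}{m(l-1)}\le(1-1.4/l)^{-l}+\frac{4b}l\le C .$$
By Lemma \ref{lreg}, $\kappa_1(B_{l,w})\le Cml^\gamma\le Cl^{\gamma-2}\,lw$. This is $O(lw)$ when $l$ is bounded. It remains to prove, for each $\varepsilon\in(0,1)$, that
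\begin{equation}\label{goal}
\kappa_1[g]\le\{(1+3\varepsilon)^2+o(1)\}\,lb\qquad\mbox{as }l\to\infty,\mbox{ uniformly in }w\ge l .
\end{equation}
From now on $l$ is large, and constants may depend on $\varepsilon$.

\medskip\noindent\emph{Step 2. A narrow kernel with light tails.}

Take $G$ and $\Phi$ from Lemma \ref{lamp} with the present $v_0$. Choose $j$ with $1/\varepsilon\le l2^{-j}<2/\varepsilon$, and put
$$a_1=\lceil(1+\varepsilon)l2^{-j}\rceil,\qquad a_2=\lceil(1+\varepsilon)b2^{-j}\rceil,\qquad H=\{1-(1-G_j)^{a_2}\}^{a_1}.$$
Then $H$ is the reliability of an RSP system with exactly $n_0=a_1a_24^j\le(1+3\varepsilon)^2lb$ blocks. Let $x_0+Z$ have the logit density of $H$.

We can write $x_0+Z=\Gamma^{-j}(X_0)$, where $P(|X_0|>t)\le Ce^{-t}$ because $a_1$ and $a_2$ are bounded. By Lemma \ref{lamp}(i), $|Z|\le(11/16)^j|X_0-x_0|$. Since $\log_2(16/11)>0.54$,
\begin{equation}\label{narrow}
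Ee^{|Z|/\delta}\le C,\qquad\mbox{where }\delta=l^{-0.54}.
\end{equation}
We claim also that
\begin{equation}\label{tails}
\begin{aligned}
P(x_0+Z\le x)&\le Ce^{-(1+\varepsilon)I(x)}\quad(x<x_0),\\
P(x_0+Z\ge x)&\le Ce^{-(1+\varepsilon)I(x)}\quad(x>x_0).
\end{aligned}
\end{equation}

First let $x<x_0$. We have $H\le(a_2G_j)^{a_1}$ and
$$-v_0\log G_j(v)\ge\Phi(G_j(v))\ge2^{j-1}\Phi(G(v)).$$
So it suffices to prove $l\Phi(G(v))/(2v_0)\ge I(x)$. Both sides vanish at $x_0$. Comparing derivatives, it is enough that
\begin{equation}\label{left}
F(v)\Big(\frac1v-\frac1{v_0}\Big)\ge\frac1{mp}-\frac1{mp_0}.
\end{equation}
Now
$$-\frac d{dy}\frac1v=\frac1{4\sinh^2(y/2)}\ge\frac1{y^2}-\frac1{12},\qquad-\frac d{dy}\frac1{mp}=\frac1{4m^2\sinh^2\{y/(2m)\}}\le\frac1{y^2}.$$
Integrating from $y$ to $y_0$ gives
$$\frac1v-\frac1{v_0}\ge\Big(1-\frac{yy_0}{12}\Big)\Big(\frac1y-\frac1{y_0}\Big)\ge\Big(1-\frac{yy_0}{12}\Big)\Big(\frac1{mp}-\frac1{mp_0}\Big).$$
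Since $y\le y_0<1$, we have $y\le1.6v$ and $yy_0/12\le v/7$. Lemma \ref{lamp}(ii) now yields (\ref{left}).

Next let $x>x_0$. We have $1-H\le a_1(1-G_j)^{a_2}$ and
$$-(1-v_0)\log\{1-G_j(v)\}\ge\Phi(G_j(v))\ge2^j\Phi(v).$$
So it suffices to prove $b\Phi(v)/(1-v_0)\ge I(x)$. Comparing derivatives, it is enough that
$$\frac{v-v_0}{1-v_0}\ge\frac{p-p_0}{1-p_0}\cdot\frac vp,\qquad\mbox{that is,}\qquad\frac{1-e^{-(y-y_0)}}{1-e^{-(y-y_0)/m}}\ge\frac{1-e^{-y}}{1-e^{-y/m}} .$$
This holds because $(1-e^{-t})/(1-e^{-t/m})=\sum_{i=0}^{m-1}e^{-it/m}$ is nonincreasing in $t$. Thus (\ref{tails}) is proved.

\medskip\noindent\emph{Step 3. Approximate deconvolution.}

We correct the kernel so that it reproduces polynomials, as in the Lorentz operators used by Holtz et al. (2011). Put $\sigma=l^{-0.48}$, $L=l\sigma=l^{0.52}$ and $M=800$. Then
$$(L\delta)^M=l^{-16},\qquad L\sigma=l^{0.04},\qquad\sigma/\delta=l^{0.06}.$$
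For any fixed $R>2$, Step 1 gives
\begin{equation}\label{window}
|g^{(k)}|\le C_{k,R}\,L^kg\qquad\mbox{when }z\le(R+1)\sigma .
\end{equation}
Let $\sum_{i<M}c_it^i$ be the Taylor polynomial of $1/Ee^{-tZ}$ at zero, and let $\mathcal Pf=\sum_{i<M}c_if^{(i)}$. Then $c_0=1$, and $|c_i|\le C\delta^i$ by (\ref{narrow}). Every polynomial $Q$ of degree less than $M$ satisfies $E\{\mathcal PQ(x-Z)\}=Q(x)$. On the window (\ref{window}) we have $\mathcal Pg=\{1+O(L\delta)\}g>0$.

Take a smooth $\chi$ with $0\le\chi\le1$, equal to $1$ for $z\le\sigma$ and to $0$ for $z\ge2\sigma$, and with $|\chi^{(k)}|\le C_k\sigma^{-k}$. Define
$$\nu=\chi\,\mathcal Pg\ge0,\qquad g_1(x)=E\nu(x-Z),\qquad\tau=l^{-15}.$$
Since $\sigma^{-1}\le L$, we have $|\nu^{(k)}|\le C_kL^kg$. We show that
\begin{equation}\label{g1}
\begin{gathered}
g_1\le(1+\tau)g\ \mbox{ on }\mathbb R,\qquad g_1\ge(1-\tau)g\ \mbox{ for }z\le\sigma/2,\\
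|g_1^{(k)}|\le Cl^kg\ \mbox{ on }\mathbb R\quad(k\le K+1).
\end{gathered}
\end{equation}

Suppose first that $z\ge R\sigma$. Let $x'$ be the point at distance $2\sigma$ from $x$ in the direction of $x_0$. The variable $\nu^{(k)}(x-Z)$ vanishes unless $x_0+Z$ is within $2\sigma$ of $x$. By (\ref{Ibd}) and (\ref{tails}),
$$|g_1^{(k)}(x)|\le CL^kg(x_0)e^{-(1+\varepsilon)I(x')},\qquad I(x)-I(x')\le Cl\sigma\min(z,1)\le\frac CRI(x).$$
Fix $R$ so large that $(1+\varepsilon)I(x')\ge(1+\varepsilon/2)I(x)$. Since $I(x)\ge cLz$, we get
$$|g_1^{(k)}(x)|/g(x)\le CL^k\exp\{Cz-\varepsilon I(x)/2\}\le CL^k\exp(-c\,l^{0.04}).$$
This proves (\ref{g1}) in this range.

Now suppose that $z\le R\sigma$. By (\ref{window}) and the support of $\nu$,
$$|\nu^{(k)}(x-Z)|\le CL^kg(x)e^{CL|Z|}.$$
Together with (\ref{narrow}), this gives the derivative bound in (\ref{g1}). Let $Q$ be the Taylor polynomial of $g$ at $x$ of degree $M-1$. On the event $|Z|\le\sigma/2$ we have $\nu(x-Z)\le\mathcal Pg(x-Z)$, with equality if $z\le\sigma/2$. On the same event, Taylor's formula gives
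$$|\mathcal P(g-Q)(x-Z)|\le CL^M(\delta+|Z|)^Me^{CL|Z|}g(x),$$
and the right side has expectation $O(l^{-16})g(x)$. On the event $|Z|>\sigma/2$, both $\nu(x-Z)$ and $|\mathcal PQ(x-Z)|$ are at most $Cg(x)e^{CL|Z|}$. By (\ref{narrow}), their contributions are at most $Cg(x)e^{-\sigma/(4\delta)}$. Since $E\{\mathcal PQ(x-Z)\}=g(x)$, (\ref{g1}) follows.

\medskip\noindent\emph{Step 4. Exact correction.}

Let $g_2=g-g_1/(1+\tau)$. By (\ref{g1}), $0\le g_2\le g$, and $g_2\le2\tau g$ for $z\le\sigma/2$. For $z>\sigma/2$, (\ref{Ibd}) gives $g\le Cle^{-cLz}$. Hence $\int e^{|x|}g_2\le C\tau$.

Let $\eta=l^{-2}$, let $i$ be the least integer with $\beta^i\ge l^4$, and let $\mu_i$ be as in (\ref{muj}). We have the identity
$$g=\frac{1-\eta}{1+\tau}\,g_1+(1-\eta)\,\mu_i*g_2+g_3,\qquad g_3=\eta g+(1-\eta)(g_2-\mu_i*g_2).$$
We bound $\kappa_1$ for the three terms in turn.

The function $g_1$ is the logit density of $H$ convolved with $\nu(x_0+\cdot)$. The latter is supported in $[-2\sigma,2\sigma]$ and has mass $\int g_1\le1+\tau$. By Lemma \ref{lshift}, the first term costs at most $n_0e^{2\sigma}$.

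By (\ref{muj}), the second term costs at most $C4^i\tau\le Cl^{4\gamma-15}=o(1)$.

For the third term, (\ref{muj}) and (\ref{g1}) give, for $0\le k\le K$,
$$|(g_2-\mu_i*g_2)^{(k)}|\le Cl^{k+1}E\big(|Z_i|e^{Cl|Z_i|}\big)\,g\le Cl^{k-3}g .$$
Hence $\eta g/2\le g_3\le2\eta g$, and $g_3$ is $Cl$-regular. By Lemma \ref{lreg}, $\kappa_1[g_3]\le Cl^{\gamma-2}=o(lb)$.

Adding the three bounds proves (\ref{goal}). Since $m\cdot lb=lw$, the theorem follows. \qed

\subsection*{Proof of Proposition \ref{pbern}}

We work on $[a,b]$ and write $h=h_T$ and $n=|T|$. Let $(\mathrm P_k)$ be the statement that, for every $\varepsilon\in(0,1)$ and every $T$,
$$|h^{(k)}|\le C_{k,\varepsilon}\,n^{k/\gamma}\min(h,1-h)^{1-\varepsilon}.$$
Inequality (\ref{bop}) gives $(\mathrm P_1)$. Assuming $(\mathrm P_1),\dots,(\mathrm P_k)$, we prove both the proposition for $k$ and $(\mathrm P_{k+1})$. The case $n=1$ is trivial.

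We use the balanced splitting of formulas of Spira (1971). If $n\ge2$, then $T$ has a subsystem with between $n/3$ and $2n/3$ components. Let $f$ be its reliability. Let $h_0$ and $h_1$ be the reliabilities of $T$ when this subsystem has failed and when it is perfect. Each of $f$, $h_0$ and $h_1$ is constant or is the reliability of a series-parallel system with at most $2n/3$ components. From $h=(1-f)h_0+fh_1$ we get
\begin{equation}\label{split}
h'=(h_1-h_0)f'+(1-f)h_0'+fh_1' .
\end{equation}
Consider the subsystems attached along the path from the chosen subsystem to the root. Let $U$ be the reliability of the series connection of those attached in series. Let $V$ be the reliability of the parallel connection of those attached in parallel. Empty connections give $U=1$ and $V=0$. Then $h_1-h_0=U(1-V)$. By Leibniz's rule, each of the three coefficients $W$ in (\ref{split}) satisfies $0<W\le1$ and
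$$|W^{(j)}|\le W\big(Cn^{1/\gamma}W^{-\varepsilon/k}\big)^j,\qquad1\le j\le k .$$

Apply (\ref{split}) repeatedly, discarding constants, until only single components remain. This produces a finite tree with at most $3^i$ nodes at depth $i$. A node $u$ at depth $i$ carries the reliability $h_u$ of a system with at most $n(2/3)^i$ components. It also carries the product $J_u=W_1\cdots W_i$ of the coefficients on its path. The sum of $J_e$ over the leaves $e$ at or below $u$ is $J_uh_u'$. In particular, $h'=\sum_eJ_e$.

Put $\vartheta=(2/3)^{1/\gamma}$. Leibniz's rule and Jensen's inequality give
$$|J_e^{(k)}|\le Cn^{k/\gamma}J_e\Big(\sum_i\vartheta^iW_i^{-\varepsilon/k}\Big)^k\le Cn^{k/\gamma}J_e\sum_i\vartheta^iW_i^{-\varepsilon}.$$
Here $W_i\ge J_u$, where $u$ is the node at depth $i$ on the path to $e$. Let $S_i$ be the sum of $h_u'$ over the nodes at depth $i$. Summing over the leaves and applying H\"older's inequality, we obtain
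\begin{equation}\label{hold}
|h^{(k+1)}|\le Cn^{k/\gamma}\sum_i\vartheta^i\sum_{u\ {\rm at\ depth}\ i}J_u^{1-\varepsilon}h_u'\le Cn^{k/\gamma}(h')^{1-\varepsilon}\sum_i\vartheta^iS_i^\varepsilon .
\end{equation}
Take $\varepsilon$ so small that $3^\varepsilon\vartheta<1$. Since $\int h'\le1$ and $\int S_i\le3^i$, integrating (\ref{hold}) with H\"older's inequality proves the proposition for $k$.

Finally, $(\mathrm P_1)$ gives $S_i\le C3^in^{1/\gamma}$. Inserting this bound and $(\mathrm P_1)$ for $h'$ in (\ref{hold}) yields
$$|h^{(k+1)}|\le Cn^{(k+1)/\gamma}\min(h,1-h)^{(1-\varepsilon)^2}.$$
As $\varepsilon$ can be arbitrarily small, $(\mathrm P_{k+1})$ holds. \qed

\subsection*{Proof of Theorem \ref{tbesov}}

Put $s=\gamma r$.

(i) Let $k>s$. By Proposition \ref{pbern} and $\int_0^1h_T'=1$,
$$\int_a^{b-kt}|\Delta_t^kh_T'(p)|\,dp\le C\min(1,t^k|T|^{k/\gamma}).$$
The integral of the right side against $t^{-s-1}dt$ is at most $C|T|^r$. Take expectations and use $h'=E(h_T')$ almost everywhere.

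(ii) Here $s>1$. By Step 4 in the proof of Theorem \ref{tchar}, we may subtract an element of $\K$ and assume that $l,w>r$. The logit density $g=p^lq^wu(p)$ is then continuous, with $g\ge ce^{-(l+w)|x|}$ and $\int e^{r|x|}g<\infty$. For large $|x|$ it is smooth and $|g^{(k)}|\le C_kg$. We must show that $\kappa_r[g]<\infty$.

Choose a smooth compactly supported $\zeta$ such that $(1-\zeta)g$ is smooth. Then $\zeta g\in B^s_{1,1}(\mathbb R)$. Use compactly supported orthonormal wavelets with more than $\max(K,s)$ continuous derivatives. The wavelet characterization of Besov spaces (Meyer, 1992) gives
$$\zeta g=f_0+\sum_{k\ge0}\sum_ic_{ki}\psi(2^kx-i),\qquad\sum_{k,i}2^{k(s-1)}|c_{ki}|<\infty,$$
where $f_0$ is a finite combination of scaling functions. The series converges uniformly. The points $t=i2^{-k}$ with $c_{ki}\ne0$ lie in a bounded set.

Fix $\rho$ with $1<\rho<2^{s-1}$, an integer $k_0$ with $2^{k_0}>l+w$, and a constant $D$ with $2|\psi|\le D/\cosh$. For given $k\ge k_0$ and $t=i2^{-k}$, put $\omega_n(x)=D/\cosh\{2^n(x-t)\}$. Then
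\begin{equation}\label{tele}
\rho^{k-k_0}\omega_{k_0}\pm\psi(2^kx-i)=\{\omega_k\pm\psi(2^kx-i)\}+\sum_{n=k_0+1}^k\rho^{k-n}\{\rho\,\omega_{n-1}-\omega_n\}.
\end{equation}
Since $\omega_n\le\omega_{n-1}$, the function $\rho\,\omega_{n-1}-\omega_n$ is $C2^n$-regular. Its integral against $e^{r|x|}$ is at most $C2^{-n}$. The first term on the right has the same two properties with $n=k$. By Lemma \ref{lreg}, the function (\ref{tele}) has $\kappa_r$ at most
$$C\sum_{n=k_0}^k\rho^{k-n}2^{n(s-1)}\le C2^{k(s-1)}.$$

Multiply (\ref{tele}) by $|c_{ki}|$, taking the sign of $c_{ki}$, and sum over all $i$ and all $k\ge k_1$, where $k_1\ge k_0$. We get $\kappa_r[f_1+f_2]<\infty$, where
$$f_1=\sum_{k\ge k_1}\sum_ic_{ki}\psi(2^kx-i),\qquad f_2=\sum_{k\ge k_1}\sum_i\frac{D\,|c_{ki}|\,\rho^{k-k_0}}{\cosh\{2^{k_0}(x-i2^{-k})\}} .$$
As $k_1\to\infty$, both $f_1/g$ and $f_2/g$ tend to zero uniformly. Fix $k_1$ such that $|f_1|+f_2\le g/2$.

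The function $g-f_1$ is $(1-\zeta)g+f_0$ plus finitely many wavelets. It therefore has $K$ continuous derivatives, and it equals $g$ outside a compact set. Also $|f_2^{(n)}|\le C_nf_2$. Hence $g-f_1-f_2$ lies between $g/2$ and $3g/2$ and is $\Lambda$-regular for some $\Lambda$. By Lemma \ref{lreg} it has finite $\kappa_r$, and so does $g$. \qed

\end{document}
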